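# Reactive Lipschitz Bandits: The Exact Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Gaucher and Vernade (2025) showed that Lipschitz bandits on $[0,1]$ admit dynamic regret $\widetilde O(L^{1/3}T^{2/3})$ without knowledge of the number $L$ of significant shifts, provided the reward functions are fixed in advance. We determine how much of this guarantee survives when the environment reacts to past arms and rewards. Among algorithms that are optimal on stationary problems, the best rate becomes $L^{1/2}T^{2/3}$ for significant shifts and $\min\{L^{1/2}T^{2/3},\,L^{2/7}T^{5/7}+LT^{1/3}\}$ for ordinary changes, both capped at $T$. We give matching bounds, up to logarithms, in every dimension. In dimension one, a single algorithm attains the optimal rate for every number of changes. In dimension three or more, each rate is attainable separately, but no algorithm attains them all.

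## 1 Introduction

A seller who experiments with prices also influences the market: competitors see the prices, and customers respond to earlier sales. The reward function then changes as a consequence of the interaction.

Adaptive guarantees for non-stationary bandits usually exclude this feedback. With finitely many arms, optimal dynamic regret is attainable without knowing the number of changes (Auer et al., 2019; Wei and Luo, 2021) or of significant shifts (Suk and Kpotufe, 2022). Nguyen et al. (2025) extended the latter result to Lipschitz rewards. Their algorithm MDBE is simultaneously minimax optimal for significant shifts, changes and total variation. These rates leave room only for logarithmic improvements, but they assume an oblivious adversary.

### 1.1 Outline and contributions

We ask: *how far can these guarantees be extended to environments that react to the learner?* On $[0,1]$ the answer is as follows, up to logarithms and capped at $T$. The last row concerns algorithms with stationary regret $\widetilde O(T^{2/3})$.

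| Environment | $L$ significant phases | $L$ stationary pieces |
|---|---|---|
| Oblivious, $L$ unknown (Nguyen et al.) | $L^{1/3}T^{2/3}$ | $L^{1/3}T^{2/3}$ |
| Reactive, $L$ known | $L^{1/3}T^{2/3}$ | $L^{1/3}T^{2/3}$ |
| **Reactive, $L$ unknown** | $L^{1/2}T^{2/3}$ | $\min\{L^{1/2}T^{2/3},\,L^{2/7}T^{5/7}+LT^{1/3}\}$ |

Three phenomena drive our results.

**Changes can be concealed.** A reactive environment can maintain a profitable region while steering the learner's posterior so that the data look stationary.

**Continuity limits concealment.** One change can only slightly alter the difference between nearby arms. We turn this fact into a multi-scale test that few changes cannot defeat. As a result, changes and significant shifts have polynomially different prices.

**The dimension decides whether a best algorithm exists.** An environment with many changes can exactly imitate one with a few. In dimension at least three, this creates a conflict between two non-stationary classes that no comparison with the stationary class reveals.

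Section 2 gives the setting, Section 3 the algorithms, Section 4 the results and Section 5 the intuition. Full proofs are in the appendices.

### 1.2 Related Work

**Lipschitz bandits.** The stationary rate is due to Kleinberg (2004). Following Nguyen et al. (2025), the preprint arXiv:2612.11488 analyses MDBE under gaps that are smooth in time.

**Reactive adversaries.** The closest lower bounds are those of Marinov and Zimmert (2021) and Qian and Wei (2026). They show, for finitely many arms, that optimal static and switching regret are incompatible against an adaptive adversary. Zhang (2026) shows that they are compatible against an oblivious one. These lower bounds demand small static regret *in the changing environment*. They therefore do not constrain a learner that may explore more after noticing a change, as ours may.

**Indistinguishable environments.** Liu et al. (2023) observe that dynamic regret can be large in problems that look nearly stationary. The preprint arXiv:2612.50364, on linear bandits, centres its alternatives so that the feedback has exactly a stationary law. Our bound for significant shifts uses the same centring. Our bounds for changes must also pay for each act of centring.

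**Tools.** We borrow replays from Auer et al. (2019) and their multi-depth form from Nguyen et al. (2025). We also use multi-scale learning rates (Bubeck et al., 2019; Chen et al., 2021), implicit exploration (Neu, 2015), sample splitting for quadratic functionals (Bickel and Ritov, 1988) and moment matching (Lepski et al., 1999).

### 1.3 Notations

The dimension $p$ is fixed, $T$ is large, and $\Lambda=\log T$. Constants $c,C$ and those in $O(\cdot)$ and $\asymp$ may depend on $p$. The symbols $\lesssim$ and $\widetilde O$ also hide powers of $\Lambda$. We write $h_j=2^{-j}$, and $G_j$ for the set of centres of the $h_j^{-p}$ dyadic cells of side $h_j$.

## 2 Problem setting

The arm space is $[0,1]^p$ with the sup norm. At round $t$, the environment chooses a $1$-Lipschitz function $\mu_t$ with values in $[0,1]$. It may use past arms, past rewards and private randomness, but it sees neither the current arm nor the learner's coins. The learner plays $x_t$ and observes $Y_t\in[0,1]$, whose conditional mean given everything earlier is $\mu_t(x_t)$.

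Let $\delta_t(x)=\max\mu_t-\mu_t(x)$. For an algorithm $\mathcal A$ and a class $\mathcal E$ of environments, define
$$\mathcal R(\mathcal A,\mathcal E)=\sup_{\mathcal E}\ \mathbb E\sum_{t=1}^T\delta_t(x_t).$$
Regret is thus measured on the functions that actually occur.

### 2.1 Significant shifts and changes

**Definition 1** (Nguyen et al., 2025). An arm $x$ has *significant regret* on $[s_1,s_2]$, where $s_1<s_2$, if
$$\sum_{t=s_1}^{s_2}\delta_t(x)\ge\Lambda\,(s_2-s_1)^{\frac{p+1}{p+2}}.$$
Set $\tau_0=1$. Let $\tau_i$ be the first round such that every arm has significant regret on some subinterval of $[\tau_{i-1},\tau_i]$. These rounds cut the horizon into $\tilde L_T$ *significant phases*.

Let $L_T$ be one plus the number of rounds with $\mu_{t+1}\ne\mu_t$. Let $S_T$ be one plus the number of changes of the set of maximizers. Then $\tilde L_T\le S_T\le L_T$.

For an integer $1\le L\le T$, let $\mathcal E_{\rm sh}(L)$ and $\mathcal E_{\rm ch}(L)$ be the environments in which, almost surely, $\tilde L_T\le L$ and $L_T\le L$ respectively. Put $R_\star=T^{(p+1)/(p+2)}$. An algorithm is *stationary-optimal* if $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(1))\lesssim R_\star$.

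### 2.2 Comparison of the rates

For a stationary regret budget $R\ge1$, define
$$\mathsf S_R(L)=T\min\Big\{1,\Big(\frac LR\Big)^{\frac1{p+1}}\Big\},\qquad 
\mathsf C_R(L)=\min\Big\{\mathsf S_R(L),\ T\max\Big\{\Big(\frac LR\Big)^{\frac1p},\Big(\frac{L^2}{R^3}\Big)^{\frac1{4p+3}}\Big\}\Big\}.$$
Both equal $T$ when $L\ge R$. For $L\le R$, we have $\mathsf C_R(L)=\epsilon T$, where $\epsilon$ solves $\ell_R(\epsilon)=L$ and
$$\ell_R(\epsilon)=\max\big\{R\epsilon^{p+1},\ \min\{R\epsilon^p,\ R^{3/2}\epsilon^{2p+3/2}\}\big\}.\tag{1}$$
We drop the subscript of $\mathsf S$ and $\mathsf C$ when $R=R_\star$. Appendix A checks that
$$L^{1/(p+2)}R_\star\le\mathsf C(L)\le\mathsf S(L)\le L^{1/(p+1)}R_\star.\tag{2}$$
The leftmost term is the oblivious rate.

## 3 Algorithms

### 3.1 MRE: Multi-Rate Exp3

The parameter is $\rho\in[T^{-1/(p+2)},1]$. Let $J$ be the first depth with $h_J\le\rho$, and let $G=\bigcup_{j\le J}G_j$. An arm $a\in G_j$ has learning rate $\eta_a=\rho h_j^p$. Let $\Omega$ be the set of distributions on $G$ whose weights are all at least $\beta=1/(|G|T^2)$.

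Starting from uniform weights, MRE$(\rho)$ draws $x_t\sim w_t$ and sets
$$\hat y_t(a)=\frac{(1-Y_t)\mathbb 1\{x_t=a\}}{w_t(a)+\eta_a},\qquad w_{t+1}=\arg\min_{w\in\Omega}\ \langle w,\hat y_t\rangle+\mathcal D(w,w_t),$$
where $\mathcal D(v,w)=\sum_a\eta_a^{-1}\big(v(a)\log\frac{v(a)}{w(a)}-v(a)+w(a)\big)$.

### 3.2 MDCT: Multi-Depth Correlation Testing

**Blocks and frames.** A block of depth $J$ has parameters $\rho=h_J$, $n=\rho^{-(p+2)}$ and $B=\rho n$. It lasts $n$ *frames*, unless an *alarm* ends it earlier. A frame has $O(\Lambda^3)$ rounds: one for elimination and one for each channel defined below. Unused rounds repeat the elimination arm, and their rewards are ignored. Below, $C_0$ and $C_1$ are sufficiently large constants.

**Elimination.** Set $A_0=G_0$. Stage $j<J$ pulls each $x\in A_j$ exactly $\lceil C_0\Lambda Bh_j^{p-1}\rceil$ times and stores the averages $\hat\mu_j(x)$. It raises an alarm if $|\hat\mu_j(x)-\hat\mu_j(x')|>\|x-x'\|+h_j$ for some pair. Otherwise it keeps the points with $\hat\mu_j(x)\ge\max_{A_j}\hat\mu_j-2h_j$, and $A_{j+1}$ consists of the centres of their child cells. Stage $J$ plays a fixed point of $A_J$.

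**Edges.** For each cell of depth $i\le j$ that meets $A_j$, fix a representative in the intersection. For $1\le i\le j$, the edge set $E_{j,i}$ joins the representative of each such cell to that of its parent. It has at most $h_i^{-p}$ edges, each of length at most $2h_i$.

**Channels and probes.** When stage $j<J$ ends, the channels of level $j$ are switched on. At the start of each frame, an idle channel whose probes last $\lambda$ frames starts one with probability $\rho/(h_j\lambda)$. There are two kinds of channel.

- The *replay channel* picks $x\in A_j$ uniformly and pulls it for $\lambda=\lceil C_0\Lambda h_j^{-2}\rceil$ frames. It raises an alarm if the average differs from $\hat\mu_j(x)$ by more than $h_j/4$.
- There is a *correlation channel* for each $1\le i\le j$ and each power of two $1\le m\le h_i^{-2}$. Its probe picks $(x,x')\in E_{j,i}$ uniformly and lasts $\lambda=2m$ frames. In each frame, a fresh fair coin decides whether it pulls $x$ and records $2Y_t$, or pulls $x'$ and records $-2Y_t$.

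For a correlation probe, let $Z_1,Z_2$ be the averages of the two halves of its record, each minus $\hat\mu_j(x)-\hat\mu_j(x')$. The channel raises an alarm when the sum of $Z_1Z_2$ over its finished probes exceeds
$$\vartheta=\frac{C_1\Lambda^{3/2}}m\Big(\sqrt{\frac B{h_jm}}+h_j^{-p}\Big).$$

**Episodes.** MDCT runs blocks of depths $1,2,3,\dots$. After an alarm, it starts a new episode at depth $1$.

## 4 Main results

**Theorem 1 (Lower bounds).** If $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(1))\le R$, then for every $L$,
$$\mathcal R(\mathcal A,\mathcal E_{\rm sh}(L))\ge c\,\mathsf S_R(L),\qquad \mathcal R(\mathcal A,\mathcal E_{\rm ch}(L))\ge c\,\mathsf C_R(L).$$
The hard environments have Bernoulli rewards, and those for the first bound even satisfy $S_T\le L$.

In particular, a stationary-optimal algorithm suffers $\mathsf S(L)$ and $\mathsf C(L)$ up to logarithms. This is a cost of adaptation: tuned to a known $L$, MRE has regret $\widetilde O(L^{1/(p+2)}R_\star)$ on $\mathcal E_{\rm sh}(L)$ (Appendix A).

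**Theorem 2 (Matching upper bounds).** In every dimension:

(a) MRE$(T^{-1/(p+2)})$ has regret $\widetilde O(\mathsf S(L))$ on $\mathcal E_{\rm sh}(L)$, simultaneously for all $L$.

(b) For each $L$, some stationary-optimal algorithm has regret $\widetilde O(\mathsf C(L))$ on $\mathcal E_{\rm ch}(L)$.

The algorithm in (b) depends on $L$. Whether this dependence can be removed is a matter of dimension.

**Theorem 3 (Existence of a best algorithm).**

(a) If $p=1$, MDCT has regret $\widetilde O(\mathsf C(L))$ on $\mathcal E_{\rm ch}(L)$, simultaneously for all $L$. Here
$$\mathsf C(L)=\begin{cases}L^{1/2}T^{2/3}&1\le L\le T^{2/9},\\ L^{2/7}T^{5/7}&T^{2/9}\le L\le T^{8/15},\\ LT^{1/3}&T^{8/15}\le L\le T^{2/3}.\end{cases}$$

(b) If $p\ge3$, there is $\gamma_p>0$ such that every algorithm satisfies $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(L))\ge T^{\gamma_p}\mathsf C(L)$ for some $L$.

For total variation $V_T=\sum_t\|\mu_{t+1}-\mu_t\|_\infty\le1$, the oblivious rate of Nguyen et al. is $T^{3/4}$. This rate is also lost.

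**Corollary 1 (Total variation).** Let $p=1$. Among stationary-optimal algorithms, the optimal regret against reactive environments with $V_T\le1$ is $T^{7/9}$, up to logarithms.

## 5 Proof intuition

### 5.1 The cost of concealment

Consider a plateau lying $h/2$ below the optimum and divided into about $h^{-p}$ bins. A learner with stationary regret $R$ visits it $O(R/h)$ times. The environment hides a bump of height $h$ in each bin with probability $\pi\asymp h^p$. One visit moves the posterior probability of a bump by about $h\pi$.

Suppose the environment resets this probability whenever it has drifted by $a\pi$. This costs about $h^2\pi/a$ changes per visit and leaks $h^2a^2\pi^2$ nats per visit. The largest $a\le1/2$ with bounded total leakage gives two of the terms in (1). Resetting after every visit leaks nothing and gives the third. If only significant shifts count, the environment cancels the drift for free by adjusting suboptimal arms.

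### 5.2 Detecting concealed changes

Suppose the stored difference along an edge is wrong by $D$. Both halves of a short probe see this error, so $Z_1Z_2$ has mean $D^2$. To cancel this signal, the environment must change during the probe. On an edge of length $w$, continuity limits the effect to about $w/\sqrt m$. Short probes are thus harder to corrupt, while long ones are more sensitive.

### 5.3 Imitating a few changes

Posterior means move at a speed given by the posterior variance. A rare tall bump therefore resembles many tiny fixed bumps with the same variance. Matching three moments makes exact imitation cheaper by a factor $h^{3/4}$. The learner eventually learns the tiny bumps, so the imitated environment must occasionally redraw them. In high dimension, those few changes allow too little extra exploration to offset the saving.

## 6 Conclusion

The obliviousness assumption of Nguyen et al. cannot be removed, and Theorems 1 and 2 give the exact exponents without it. We have not settled Theorem 3 for $p=2$, nor described all attainable regret profiles for $p\ge3$. Our $\gamma_p$ is small and not optimized. We also leave open whether one algorithm can be optimal for both changes and significant shifts when $p=1$.

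# Appendix

We use two standard consequences of the Azuma–Hoeffding and Freedman inequalities.

- **(C1)** A sum of $r$ consecutive martingale differences bounded by $b$ is $O(b\sqrt{r\Lambda})$ in absolute value.
- **(C2)** For adapted variables in $[0,b]$, each partial sum is at most twice the sum of the conditional means plus $O(b\Lambda)$, and conversely.

With suitable constants, these hold simultaneously for polynomially many sequences with probability at least $1-T^{-3}$. We call this the *concentration event*. When the bound $b$ depends on an earlier estimate, we apply (C1) after replacing by zero each increment whose predictable bound fails.

## A Proof of Theorem 2(a)

**Proof of (2).** Only the first inequality needs an argument. Let $\epsilon=(L/T)^{1/(p+2)}$ and $\rho=T^{-1/(p+2)}\le\epsilon$. Then $L/R_\star=\epsilon^{p+2}/\rho\ge\epsilon^{p+1}$. If $\rho\le\epsilon^2$, then also $L/R_\star\ge\epsilon^p$. Otherwise $L^2/R_\star^3=\epsilon^{2p+4}\rho^{p-1}\ge\epsilon^{4p+3}$. In both cases $\mathsf C(L)\ge\epsilon T$. ∎

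**Proposition 1.** Let $z_1,\dots,z_T$ be arms, possibly chosen in hindsight, that form at most $L$ constant pieces. Then MRE$(\rho)$ satisfies
$$\mathbb E\sum_t\big(\mu_t(z_t)-\mu_t(x_t)\big)\lesssim\rho T+\mathsf S_{\rho T}(L).$$

*Proof.* Write $y_t=1-\mu_t$. We have $\sum_a\eta_a=(J+1)\rho$ and $\max_a\eta_a^{-1}\le2^p\rho^{-p-1}\le2^p\rho T$.

Fix $j\le J$, round $z_t$ to a nearest $a_t\in G_j$, and put $v_t=(1-|G|\beta)\mathbf e_{a_t}+\beta\mathbf 1\in\Omega$. The one-step mirror descent inequality (Lattimore and Szepesvári, 2020, Chapter 28), together with $e^{-x}-1+x\le x^2/2$ for $x\ge0$, gives
$$\langle w_t-v_t,\hat y_t\rangle\le\mathcal D(v_t,w_t)-\mathcal D(v_t,w_{t+1})+\tfrac12\sum_a\eta_aw_t(a)\hat y_t(a)^2 .$$
The difference of divergences equals
$$\sum_a\frac{v_t(a)}{\eta_a}\log\frac{w_{t+1}(a)}{w_t(a)}+\sum_a\frac{w_t(a)-w_{t+1}(a)}{\eta_a}.$$
The contribution of $\mathbf e_{a_t}$ telescopes on each piece, and all other terms telescope over the whole horizon. The total is $\lesssim L/(\rho h_j^p)+\rho T$.

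The quadratic term and the bias $\langle w_t,y_t-\hat y_t\rangle$ each have conditional mean at most $\sum_a\eta_a$. Also $\beta\sum_{t,a}\hat y_t(a)=O(1)$.

It remains to compare $\hat y_t(a_t)$ with $y_t(a_t)$. From $x/(1+x)\le\log(1+x)$,
$$e^{\eta_a\hat y_t(a)}\le1+\eta_a(1-Y_t)\mathbb 1\{x_t=a\}/w_t(a).$$
Hence $\exp\big(\eta_a\sum_t(\hat y_t(a)-y_t(a))\big)$ is a supermartingale from any starting round. With probability at least $1-T^{-2}$, the sum in the exponent is at most $O(\Lambda/\eta_a)$ for every arm and interval. On the complement, $\sum_t\hat y_t(a_t)=O(T^2)$. Therefore $\mathbb E\sum_t(\hat y_t(a_t)-y_t(a_t))\lesssim L/(\rho h_j^p)$.

Adding the rounding error gives a bound $\lesssim\rho T+h_jT+L/(\rho h_j^p)$. The claim is trivial if $L\ge\rho T$. Otherwise take $h_j\in(\epsilon/2,\epsilon]$, where $\epsilon=\max\{\rho,(L/(\rho T))^{1/(p+1)}\}$. ∎

By minimality of $\tau_i$, a significant phase of length $n_i$ has an arm whose regret over the phase is at most $1+\Lambda n_i^{(p+1)/(p+2)}$. By Hölder's inequality, these arms have total regret $\lesssim L^{1/(p+2)}R_\star$. Use them as $(z_t)$.

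The choice $\rho=T^{-1/(p+2)}$, together with (2), proves Theorem 2(a). The choice $\rho=(L/T)^{1/(p+2)}$ gives regret $\lesssim L^{1/(p+2)}R_\star$ when $L$ is known. ∎

## B Proofs of Theorems 2(b) and 3(a)

**Proposition 2.** On the concentration event, the following holds for every block. Let $\kappa$ be the number of changes inside the block. If $\kappa=0$, there is no alarm. For every $\epsilon\in(0,1]$, the regret of the block is
$$\lesssim B+\epsilon n\Big(1+\frac\kappa{\ell_B(\epsilon)}\Big).\tag{3}$$

*Proof.* Write $\mu_f$ for the mean function in the first round of frame $f$. It is chosen independently of the coins that start probes in that frame. Note that $Bh_j^{p+1}\ge1$ for all $j\le J$.

**Step 1: reduction to stale levels.** Once level $j$ is switched on, call it *stale* in frame $f$ if
$$\max_{A_j}(\mu_f-\hat\mu_j)-\min_{A_j}(\mu_f-\hat\mu_j)>h_j.$$
Let $F_j$ be the number of such frames.

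Suppose no level below $j$ is stale. We claim that $A_j$ contains the centre $x^\circ$ of a cell containing a maximizer of $\mu_f$, and that all points of $A_j$ have gap at most $8h_j$. This is clear for $j=0$.

Assume the claim for $j$, and suppose level $j$ is not stale. The gap of $x^\circ$ is at most $h_j/2$. Hence $\hat\mu_j(x^\circ)\ge\max\hat\mu_j-3h_j/2$, and $x^\circ$ is kept. Every kept point has mean at least $\mu_f(x^\circ)-3h_j$, so the centres of its children have gap at most $4h_j=8h_{j+1}$. This proves the claim.

Consequently, a point of $A_j$ has gap at most $9h_{j'}$, where $j'$ is the first stale level below $j$, or $j'=j$ if there is none.

Stage $j$ lasts $\lesssim B/h_j$ frames. By (C2), each channel of level $j$ is busy for $O(B/h_j+\lambda\Lambda)\lesssim B/h_j$ frames. At most $\kappa$ frames contain a change. So the regret of the block is
$$\lesssim B+\kappa+\sum_{j<J}h_jF_j.$$
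Since $\ell_B(\epsilon)\le B\epsilon\le\epsilon n$, the term $\kappa$ is covered by (3). So are the levels with $h_j<\epsilon$.

**Step 2: the correlation statistic.** Fix a correlation channel $(j,i,m)$. Put $h=h_j$, $w=h_i\le m^{-1/2}$ and $P=B/(hm)\ge1$. By (C2), the channel starts $O(\Lambda P)$ probes.

For an edge $e=(x,x')$, let
$$D_f(e)=(\mu_f-\hat\mu_j)(x)-(\mu_f-\hat\mu_j)(x').$$
Lipschitz continuity and the check at the end of stage $j$ give $|D_f(e)|\le5w$.

Because the endpoint is chosen by a fresh coin, a recorded sample has conditional mean $\mu_t(x)-\mu_t(x')\in[-2w,2w]$. For a probe started on $e$ in frame $f$, we can therefore write
$$Z_s=D+b_s+\zeta_s\qquad(s=1,2).$$
Here $D=D_f(e)$. The drift satisfies $|b_s|\le4w$, and it vanishes unless a change occurs during the frames of the probe. The noise $\zeta_s$ is an average of $m$ bounded martingale differences, so $|\zeta_s|=O(\sqrt{\Lambda/m})$.

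Expand $Z_1Z_2$. The terms involving a drift are $O(w\sqrt{\Lambda/m})$, and they occur in at most $\kappa$ probes. The sum over probes of $D\zeta_1+(D+\zeta_1)\zeta_2$ is a martingale with $O(\Lambda Pm)$ increments of size $O(\sqrt\Lambda\,m^{-3/2})$. By (C1), after every finished probe,
$$\Big|\sum Z_1Z_2-\sum D^2\Big|=O\Big(\Lambda^{3/2}\frac{\sqrt P}m+\kappa w\sqrt{\frac\Lambda m}\Big).\tag{4}$$

**Step 3: no false alarm.** Suppose $\kappa=0$. For large $C_0$, (C1) shows that every $\hat\mu_j(x)$ has error at most $(Bh^{p-1})^{-1/2}/8\le h/8$. Every replay average also has error at most $h/8$. So neither elimination nor a replay raises an alarm.

Moreover, $\sum D^2=O\big(\Lambda P/(Bh^{p-1})\big)=O(\Lambda h^{-p}/m)$. By (4), no correlation channel exceeds $\vartheta$ when $C_1$ is large.

It remains to bound $hF_j$ for $h=h_j\ge\epsilon$.

**Step 4: the case $B\epsilon^{2p+1}\le1$.** Here $\ell_B(\epsilon)=B\epsilon^{p+1}$. In a stale frame, some $x\in A_j$ has $|\mu_f(x)-\hat\mu_j(x)|>h/2$. If the replay channel is idle, it starts a probe at such a point with probability at least $\rho h^{p-1}/\lambda$.

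Such a probe raises an alarm if it finishes without a change. Hence at most $\kappa+1$ of them start. By (C2), and counting the busy frames separately,
$$hF_j\lesssim B+\frac{\kappa+1}{\rho h^p}\lesssim B+\frac{\kappa\,\epsilon n}{B\epsilon^{p+1}}.$$

**Step 5: the case $B\epsilon^{2p+1}>1$.** Here $\ell_B(\epsilon)$ is the inner minimum in (1). Let $M_{i,f}=\max_{e\in E_{j,i}}|D_f(e)|$. Each point of $A_j$ is joined to the root representative by one edge of each depth. So in a stale frame, $M_{i,f}>h/(2j)$ for some $i$. Level $0$ is never stale.

For each $i$, put $w=h_i\ge h$ and select the channel whose $m$ is the smallest power of two at least
$$\max\big\{1,\ (Bh\epsilon^2w^{2p})^{-1}\big\}.$$
This channel exists because $Bh\epsilon^2w^{2p-2}\ge B\epsilon^{2p+1}>1$, which gives $m\le w^{-2}$.

Before its last probe, the channel's statistic is at most $\vartheta$. The last probe has $D^2\le25/m$. By (4), summing over all started probes,
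$$\sum D^2\lesssim\vartheta+\kappa w/\sqrt m.$$
In a frame that the channel begins idle, the conditional mean of the increase in $\sum D^2$ is at least $\rho w^pM_{i,f}^2/(2hm)$. Thus (C2) yields
$$\frac1h\sum_{f\text{ idle}}M_{i,f}^2\lesssim\frac1{\rho w^p}\Big(\sqrt{\frac B{hm}}+h^{-p}+\kappa w\sqrt m\Big).$$
The first term is at most $\epsilon n$ by the choice of $m$. The second is at most $n/(B\epsilon^{2p})\le\epsilon n$. Since $w\ge h\ge\epsilon$, the third is at most a constant times
$$\frac\kappa\rho\Big(\epsilon^{1-p}+B^{-1/2}\epsilon^{-2p-1/2}\Big)\le\frac{2\kappa\,\epsilon n}{\ell_B(\epsilon)}.$$
Finally, use $h\,\mathbb 1\{M_{i,f}>h/(2j)\}\le4j^2M_{i,f}^2/h$, sum over $i$, and add the busy frames. This proves (3). ∎

In both proofs below we may assume $L\le R_\star$, since otherwise the bound is $T$. Put $\epsilon=\mathsf C(L)/T$, so that $\ell_{R_\star}(\epsilon)=L$.

**Proof of Theorem 2(b).** Run one block with the smallest admissible $n\ge T$. After an alarm, switch to MRE tuned to $L$. Then $n\asymp T$ and $R_\star\le B=O(R_\star)$.

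In a stationary environment there is no alarm, and (3) at accuracy $\rho$ gives regret $\lesssim R_\star$. On $\mathcal E_{\rm ch}(L)$, the block costs $\lesssim R_\star+\epsilon T$ and MRE costs $\lesssim L^{1/(p+2)}R_\star$. Conclude by (2). ∎

**Proof of Theorem 3(a).** For $p=1$, the coefficient of $\kappa$ in (3) is
$$\psi_n=\min\big\{n^{1/3}/\epsilon,\ \max\{n^{1/3},\epsilon^{-5/2}\}\big\}.$$
This is nondecreasing in $n$, which is where the dimension is used.

Every alarm requires a change inside its block, so there are at most $L$ episodes. The parameter $n$ of a block is either $8$ or eight times that of the preceding completed block. Hence every $n\le8T$, and $\sum n\le16T$.

The values $B=n^{2/3}$ grow geometrically within an episode, so Hölder's inequality gives $\sum B=O(L^{1/3}T^{2/3})$. Summing (3), the regret is
$$\lesssim L^{1/3}T^{2/3}+\epsilon T+L\psi_{8T}.$$
Since $L\psi_{8T}\le2L\psi_T=2\epsilon T$, the result follows from (2). ∎

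## C Proof of Theorem 1

### C.1 Hidden heights

Let $h$ be smaller than a suitable constant. Place $K=\lfloor1/(4h)\rfloor^p$ disjoint open cubes of radius $h$, called *bins*, in $[0,1/2]^p$, with centres $c_b$. Define
$$\varphi_b(x)=(h-\|x-c_b\|)_+,\qquad\mu^\theta(x)=\tfrac12+\big(\tfrac h2-\|x-\mathbf 1\|\big)_++\sum_b\theta_b\varphi_b(x).$$
For $\theta\in[-1,1]^K$, this function is $1$-Lipschitz with values in $[0,1]$. Rewards are Bernoulli.

A *visit* is a round whose arm lies in a bin, and $N$ is the number of visits. Put $\pi=6/K\asymp h^p$ and $\bar N=\lceil40R/h\rceil$.

Our environments maintain finitely supported laws $Q_b$, computed from the observed history. Given that history and the learner's coins, the heights $\theta_b\sim Q_b$ are independent.

Suppose bin $b$ is visited and $Q_b$ has mean $u$. With $\xi=2Y_t-1$, Bayes' rule gives
$$Q_b^+(d\theta)=\big(1+g(\theta-u)\big)Q_b(d\theta),\qquad g=\frac{2\varphi_b(x_t)\xi}{1+2\varphi_b(x_t)\xi u}.\tag{5}$$
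Here $|g|\le3h$, and $g$ has mean zero given the history and $x_t$. The other bins are unaffected.

The environment then selects a new law $Q_b'$ as a function of the history. It moves $\theta_b$ according to a coupling of $Q_b^+$ and $Q_b'$, using fresh randomness. This preserves conditional independence. Under an optimal coupling, a change occurs with conditional probability $\mathrm{TV}(Q_b^+,Q_b')$.

Call a round *exposed* if $\sum_bQ_b(\{1\})\ge3$ and $\max_bQ_b((1/2,1])\le1/20$.

**Lemma 1.** Let $X$ count the changes of such an environment. Freezing the mean function just before the $L$-th change gives an environment with $L_T\le L$ and expected regret at least
$$\frac h2\Big(0.9\,\mathbb E[\#\text{exposed rounds}]-T\,\mathbb P(X\ge L)\Big),$$
where the expectation and probability refer to the unfrozen environment. If $X$ instead counts changes of the set of maximizers, the same holds with $S_T\le L$.

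*Proof.* In an exposed round, with conditional probability at least $1-e^{-3}-1/20\ge0.9$, some height equals $1$ and $x_t$ lies in no bin of height above $1/2$. Then $\delta_t(x_t)\ge h/2$. The frozen and unfrozen interactions agree on $\{X<L\}$. ∎

### C.2 Changes

Let $Q_b$ put mass $q_b$ on $1$ and the rest on $-\pi/(1-\pi)$, starting from $q_b=\pi$. Its mean is $(q_b-\pi)/(1-\pi)$.

Fix $a\in[0,1/2]$. After a visit, reset $q_b$ to $\pi$ if $|q_b^+-\pi|>a\pi$, and otherwise keep $q_b^+$. Then $q_b\in[\pi/2,3\pi/2]$, so every round is exposed. By (5), $q_b^+-q_b$ is a martingale difference bounded by $5h\pi$.

**Number of changes.** A reset causes a change with probability $|q_b^+-\pi|$. Consider the first $\bar N$ visits. If $a=0$, the expected number of changes is at most $5\bar Nh\pi=O(Rh^p)$.

If $a>0$, use the potential $\sum_b(q_b-\pi)^2$. Each update increases it by at most $25h^2\pi^2$ in expectation. Each reset decreases it by $(q_b^+-\pi)^2\ge a\pi|q_b^+-\pi|$. The expected number of changes is therefore at most $25\bar Nh^2\pi/a=O(Rh^{p+1}/a)$.

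**Number of visits.** Let $\mathbb P_0$ be the law under the stationary function $\mu^0$. There each visit costs $h/2$, so $\mathbb P_0(N\ge\bar N)\le0.1$.

Stop the history at the $\bar N$-th visit. The chain rule and $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$ give
$$\mathrm{KL}(\mathbb P,\mathbb P_0)\le5\bar Nh^2a^2\pi^2=O(a^2Rh^{2p+1}).$$
This is at most $0.02$ both for $a=0$ and for $a=c\min\{1,(Rh^{2p+1})^{-1/2}\}$. Pinsker's inequality then gives $\mathbb P(N\ge\bar N)\le0.2$.

**Conclusion.** The better of these two choices makes $O(\ell_R(h))$ changes in expectation during the first $\bar N$ visits. Take $h=c'\mathsf C_R(L)/T$. Since $\ell_R(c'\epsilon)\le c'\ell_R(\epsilon)$ for $c'\le1$, this expectation is at most $L/10$ for small $c'$. Thus $\mathbb P(X\ge L)\le0.3$, and Lemma 1 gives regret at least $0.3hT$. ∎

### C.3 Significant shifts

Use the same rule with $a=1/2$, but place the lower atom at $-q_b/(1-q_b)$. Every $Q_b$ now has mean zero, so the observations have exactly the law $\mathbb P_0$.

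Choose the coupling so that the indicator of $\{\theta_b=1\}$ flips only at resets, with probability $|q_b^+-\pi|$. The lower atoms are negative, so these indicators determine the set of maximizers.

The potential argument bounds the expected number of flips during the first $\bar N$ visits by $O(Rh^{p+1})$. Taking $h=c'\mathsf S_R(L)/T$ gives $\mathbb P(X\ge L)\le0.2$. Lemma 1 and $\tilde L_T\le S_T$ finish the proof. ∎

## D Proof of Theorem 3(b)

**Proposition 3.** Fix $\alpha>0$. There is $C$ such that the following holds for large $T$. Let $T^{-1}\le h\le T^{-\alpha}$ and $R\ge1$, and let integers $k,L\le T$ satisfy
$$k\ge\Lambda^CRh^{2p+1},\qquad L\ge k+\Lambda^CRh^{p+3/4}.$$
If $\mathcal A$ has expected regret at most $R$ in every oblivious environment with $L_T\le k$, then $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(L))\ge hT/4$.

*Proof.* We use the framework of Section C.1.

**Step 1: the imitated environment.** Let $\Pi=\Lambda^2\pi$, and let $I=O(\Lambda)$ be the largest integer with $\pi4^I\le1/16$. The *nominal law* has:

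- mass $\Pi$ at each *outer atom* $\pm1,\pm\frac12$;
- mass $\pi4^i$ at each *inner atom* $\pm2^{-i}$, for $2\le i\le I$;
- the remaining mass at $0$.

Let $\sigma^2$ be its second moment. Then $\sigma^2\asymp\Pi$, $\sigma=O(\Lambda2^{-I})$ and $\sigma\le h^{1/4}\le1/4$.

Call a measure of total mass one on these atoms *regular* if each nonzero atom has between half and twice its nominal mass. Those masses sum to at most $8\Pi+1/3<1$, so a regular measure is a probability law.

Cut the horizon into $k$ periods of at most $2T/k$ rounds. The imitated environment draws all heights independently and uniformly from $\{\pm\sigma\}$ at the start of each period. It is a mixture of oblivious environments with $L_T\le k$. Each visit costs at least $h/4$, so $\mathbb P(N\ge\bar N)\le0.1$.

Fix a bin. Let $\nu$ be its posterior in this model, viewed as a function of the history, and let $u\in[-\sigma,\sigma]$ be the mean of $\nu$.

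**Step 2: the reactive environment.** At the start of each period, redraw all heights from the nominal law. For the fixed bin, write
$$e_s=\int\theta^s\,d(Q-\nu).$$
Initially $e_1=e_2=e_3=0$. By Vandermonde interpolation, there are fixed signed measures $\omega_1,\omega_2,\omega_3$ on $\{0,\pm\frac12,\pm1\}$ with $\int\theta^{s'}d\omega_s=\mathbb 1\{s=s'\}$ for $0\le s'\le3$.

Choose powers of two
$$n_1=1,\qquad n_2\asymp h^{-1},\qquad n_3\asymp h^{-3/2},\qquad m_0\asymp h^{-2}\Lambda^{-6},$$
and set $m_i=4^im_0$. For large $T$, each of $n_1,n_2,n_3,m_2,\dots,m_{I+1}$ divides the next.

To *retire* the bin is to set $Q'=\nu^+$ and make no further intervention in it during the period. After the bin's $r$-th visit in the period, if it is not yet retired, apply (5) to both $Q$ and $\nu$. If $r=m_{I+1}$, retire it. Otherwise:

1. If $m_2$ divides $r$, let $i$ be the largest index with $m_i\mid r$. Restore the nominal masses at all atoms with $|\theta|\ge2^{-i}$, compensating at $0$. Then move mass between $\pm2^{-i}$ to make $e_1=0$.
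2. For each $s\in\{1,2,3\}$ with $n_s\mid r$, subtract $e_s\omega_s$.
3. If the result is regular, take it as $Q'$. If not, retire the bin.

Since $n_1=1$, the laws $Q$ and $\nu$ have the same mean before every round. The observations therefore have exactly the same law in the two environments. In particular, $\mathbb P(N\ge\bar N)\le0.1$ here too.

**Step 3: no bin retires early.** Before retirement, every Bayes update starts from a regular law. By (5), it changes the following quantities by martingale differences.

| Quantity | Bayes increment |
|---|---|
| mass at an inner atom $\pm2^{-i}$ | $O(h\Lambda\pi2^i)$ |
| mass at an outer atom | $O(h\Pi)$ |
| $u$ | $g(\sigma^2-u^2)=O(h\Pi)$ |
| $z_i:=u-\int_{(-2^{-i},\,2^{-i})}\theta\,dQ$ | $O(h\Pi+hI\Lambda\pi)=O(h\Pi)$ |
| $e_s$, for $s\le3$ | $g(e_{s+1}-ue_s)=O(h\Pi)$ |

The last row uses $e_1=0$ and $|e_s|\le3\sigma^2$ for $s\ge2$. We work on the event that (C1) holds for all these sequences, in all bins and periods.

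*Inner atoms.* The atoms $\pm2^{-i}$ are restored every $m_i$ visits. In between, their masses drift by
$$O\big(h\Lambda\pi2^i\sqrt{m_i\Lambda}\big)=O(\pi4^i\Lambda^{-3/2}).$$
The quantity $z_i$ vanishes at $r=0$ and after operation 1 at each multiple of $m_{i+1}$, because the atoms with $|\theta|\ge2^{-i}$ then have symmetric masses. Between these times only Bayes updates affect it. Hence
$$|z_i|=O\big(h\Pi\sqrt{m_{i+1}\Lambda}\big)=O(\pi2^i\Lambda^{-1/2}).$$
Operation 1 at index $i$ moves mass $2^{i-1}|z_i|=o(\pi4^i)$. So all inner masses stay within a factor $1+o(1)$ of nominal.

*Outer atoms.* These are restored at each multiple of $m_2$. Just after operation 1, we have $e_1=0$, $|e_2|=O(I\pi)$ and $|e_3|=O(\pi+\sigma^3)$. Operation 2 then moves mass $o(\Pi)$ and makes all three zero.

Until the next multiple of $m_2$, the total coefficient of $\omega_s$ subtracted is a sum of consecutive Bayes increments of $e_s$. This sum and the Bayes drift of each outer mass are both $O(h\Pi\sqrt{m_2\Lambda})=o(\Pi)$.

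The result is therefore always regular, and a bin retires only at its $m_{I+1}$-th visit.

**Step 4: the number of changes.** The quantity $e_s$ is set to zero every $n_s$ visits, and only Bayes updates affect it in between. Apply (C1) for $s=3$, then $s=2$, then $s=1$, using the last row of the table and $|u|\le h^{1/4}$. This gives
$$|e_3|\lesssim h\Pi\sqrt{n_3}\lesssim\Pi h^{1/4},\qquad|e_2|\lesssim\Pi h^{5/4}\sqrt{n_2}\lesssim\Pi h^{3/4},\qquad|e_1|\lesssim\Pi h^{7/4}.$$
Away from multiples of $m_2$, correction $s$ costs $O(|e_s|)$ in total variation once every $n_s$ visits. For each $s$, this is $\lesssim\pi h^{7/4}$ per visit.

A step that uses operation 1 at index $i$ costs $O(\Pi+\pi4^i)$, at most once every $m_i$ visits. Retirement costs at most $1$, after $m_{I+1}$ visits. Together these cost $\lesssim\pi h^2$ per visit.

Consequently, the expected number of changes inside periods during the first $\bar N$ visits is at most
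$$\widetilde O(Rh^{p+3/4})+T^{-2}\le(L-k+1)/10.$$
The period boundaries add at most $k-1$ changes. Markov's inequality and $\mathbb P(N\ge\bar N)\le0.1$ give $\mathbb P(X\ge L)\le0.2$.

**Step 5: regret.** A round is exposed whenever at least half the bins are not retired. Retiring half of them within a period takes $Km_{I+1}/2\asymp h^{-2p-2}\Lambda^{-6}$ visits. If $N<\bar N$, the assumption on $k$ implies that this happens in at most $k/20$ periods.

So with probability at least $0.89$, at least $0.9T$ rounds are exposed. Lemma 1 gives regret at least $\frac h2(0.72-0.2)T\ge hT/4$. ∎

**Proof of Theorem 3(b).** Let $p\ge3$, and set
$$h=R_\star^{-1/(2p+3)},\qquad k=\lceil h^{-2.8}\rceil,\qquad R=h^{-0.71}R_\star,\qquad L=\lfloor h^{-p-2.97}\rfloor.$$
By (2), $\mathsf C(k)\le k^{1/4}R_\star\le2h^{-0.7}R_\star$. So if $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(k))>R$, the algorithm loses a factor $h^{-0.01}/2$ relative to $\mathsf C(k)$.

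Otherwise Proposition 3 applies, because $Rh^{2p+1}=h^{-2.71}$ and $Rh^{p+3/4}=h^{-p-2.96}$. It gives $\mathcal R(\mathcal A,\mathcal E_{\rm ch}(L))\ge hT/4$. On the other hand, $L/R_\star\le h^{p+0.03}$ and $L^2/R_\star^3\le h^{4p+3.06}$, so
$$\mathsf C(L)\le T\,h^{1+0.06/(4p+3)}.$$
In either case, the algorithm loses a fixed positive power of $T$. ∎

## E Proof of Corollary 1

For the lower bound, use Section C.2 with $p=1$ and $L=\lfloor R^{1/3}\rfloor$, so that $h\asymp c'R^{-1/3}$. Each change has sup norm at most $2h$, hence $V_T\le2hL\le1$ for small $c'$. The regret is at least $cTR^{-1/3}$. This is $T^{7/9}$ up to logarithms when $R=\widetilde O(T^{2/3})$.

For the upper bound, let $\epsilon=T^{-2/9}$. Cut the realized horizon greedily into at most $1+1/\epsilon$ intervals, each with internal variation at most $\epsilon$. An arm that is optimal at the start of an interval has gap at most $2\epsilon$ throughout it. By Proposition 1, the stationary-optimal algorithm MRE$(T^{-1/3})$ has regret
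$$\lesssim\epsilon T+\epsilon^{-1/2}T^{2/3}=2T^{7/9}.\qquad∎$$
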